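\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Concentration of measure on normed flat tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K\subset\R^n$ be an origin-symmetric convex body of width $w$ with
respect to a lattice $\Lambda$. By the flatness theorem, the torus
$\R^n/\Lambda$ has diameter $O(n/w)$ in the metric induced by $K$. We
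show that all such tori exhibit concentration of measure at this scale:
for $1\leq k\leq n$, two sets of measure at least $e^{-k}$ are at
distance at most
$$
  \frac{C}{w}\,
  \min\left\{n^{1/2}k^{3/4},\ n^{3/4}k^{1/4}\sqrt{\log(en/k)}\right\}.
$$
In particular, a $1$-Lipschitz function deviates from its mean by
$\varepsilon n/w$ with probability exponentially small in $n$, uniformly
in the norm and in the lattice. The bound has the optimal order at $k=1$
and at $k=n$. In between, it does not match the lower bound
$c\sqrt{nk}/w$ given by the $\ell_1$ norm. The proof couples a small-ball
form of the $MM^*$ estimate with a new inequality which locates the
Fourier spectrum of a smoothed log-Lipschitz function. It also gives a
short Fourier-analytic proof, up to the value of the constant, of the
symmetric case of the linear flatness theorem of Wang and Xue.
\end{abstract}

\section{Introduction}

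In what follows, $K\subset\R^n$ is an origin-symmetric convex body and
$\Lambda\subset\R^n$ is a lattice of full rank. We write
$\norm{\cdot}_K$ for the norm with unit ball $K$. The dual norm is the
support function $h_K$, and its unit ball is the polar body $K^\circ$.
The torus $\T=\R^n/\Lambda$ is endowed with its Haar probability measure
$m$ and with the distance
\[
  d(x,x')=\min_{v\in\Lambda}\norm{x-x'-v}_K .
\]
Lipschitz constants on $\T$ always refer to $d$, and $d(A,B)$ is the
infimum of the distances between points of $A$ and points of $B$.

Two classical parameters are attached to the pair $(K,\Lambda)$. The
covering radius is the diameter of the torus,
\[
  \mu=\min\{t>0:\ tK+\Lambda=\R^n\},
\]
and the lattice width is
\[
  w=2\min_{y\in\Lambda^*\setminus\{0\}}h_K(y),
\]
where $\Lambda^*$ is the dual lattice. Neither of them changes when the
same invertible linear map is applied to $K$ and to $\Lambda$, so we are
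free to choose the position of $K$.

Khinchine's flatness theorem asserts that $\mu w$ is bounded in terms of
the dimension alone; see Kannan and Lov\'asz~\cite{KL}. For a long time
the best estimates came from the $MM^*$ product
\[
  J(K)=M(K)M^*(K)=\E\norm{\Theta}_K\cdot\E h_K(\Theta),
\]
where $\Theta$ is a uniform random unit vector.
Banaszczyk~\cite{Banaszczyk} proved that $\mu w\lesssim nJ(K)$, which
gives $\mu w\lesssim n\log n$ by Pisier's estimate~\cite{Pisier}. For
non-symmetric bodies, following~\cite{BLPS,ReisRothvoss}, the bound
$n\log n$ was reached by Bizeul~\cite{Bizeul} as an application of his
optimal $MM^*$ estimate. Since $J$ is unbounded even in the best
position, these arguments do not give a linear bound. One was recently
obtained, by a different method, by Wang and Xue~\cite{WangXue}. In the
symmetric case their result is the sharp inequality
\begin{equation}\label{eq_flat}
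  \mu\leq\frac nw .
\end{equation}

Inequality~\eqref{eq_flat} controls the distance between two points. We
ask whether two \emph{sets} that are not too small must be much closer
to each other. In other words, does concentration of measure hold on
every normed flat torus, at the scale $n/w$?

There is an easy answer for very large sets. By John's theorem, $K$
contains an ellipsoid of lattice width at least $w/\sqrt n$. The
spectral gap argument of Gromov and Milman~\cite{GromovMilman}, applied
to the corresponding Euclidean torus, shows that sets $A,B$ of measure
at least $e^{-k}$, where $k\geq1$, satisfy
\begin{equation}\label{eq_easy}
  d(A,B)\lesssim\frac{k\sqrt n}{w}.
\end{equation}
As soon as $k\geq\sqrt n$, this says nothing more than~\eqref{eq_flat}.

Our main result gives a bound of order $o(n/w)$ in the whole range
$k=o(n)$. For $1\leq k\leq n$, set
\[
  R_n(k)=\min\left\{n^{1/2}k^{3/4},\
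  n^{3/4}k^{1/4}\sqrt{\log(en/k)}\right\}.
\]

\begin{theorem}\label{thm_main}
Let $K\subset\R^n$ be an origin-symmetric convex body of lattice width
$w$ with respect to $\Lambda$, and let $1\leq k\leq n$. Any two Borel
sets $A,B\subset\T$ with $m(A),m(B)\geq e^{-k}$ satisfy
\[
  d(A,B)\leq C\,\frac{R_n(k)}{w},
\]
where $C>0$ is a universal constant.
\end{theorem}

For a general norm and a general lattice, we know of no earlier estimate
beyond~\eqref{eq_flat} and~\eqref{eq_easy}. Much more is known for the
Euclidean norm; for recent work in that setting see
E.~Milman~\cite{MilmanTori} and Letwin, Reis and Rothvoss~\cite{LRR}.

The proof rests on two estimates. The first is a form of the $MM^*$
estimate in which Gaussian means are replaced by small-ball
probabilities. We denote by $\gamma$ the standard Gaussian measure on
$\R^n$ and by $G$ a random vector with law $\gamma$.

\begin{theorem}\label{thm_smallball}
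Let $1\leq p\leq n$. Every origin-symmetric convex body in $\R^n$ has a
linear image $K$ such that
\[
  \gamma(K^\circ)\geq e^{-2p},
  \qquad
  \gamma(aK)\geq e^{-2p},
  \qquad\text{where }a=Cn\log(en/p).
\]
\end{theorem}

We claim no novelty for this statement. It is a consequence of two
theorems of Pisier, as we explain in Appendix~\ref{sec_app}. Closely
related estimates, which hold in a single position for all $p$, were
obtained by Paouris and Pathak~\cite{PaourisPathak}.

The second estimate is new. Let $\Gamma=2\pi\Lambda^*$ be the group of
frequencies of $\T$. For a continuous function $f$ on $\T$, a frequency
$y\in\Gamma$ and $s>0$, write
\[
  \widehat f(y)=\int_\T f(x)e^{-i\ip xy}\dd m(x),
  \qquad
  f_s(x)=\E f(x+sG).
\]

\begin{theorem}\label{thm_fourier}
Let $K$ be origin-symmetric, and let $f:\T\to(0,\infty)$ be such that
$\log f$ is $\beta$-Lipschitz, with $\beta>0$. For $s>0$ and
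$0<p\leq n$, set
\[
  S=3\beta\sqrt{\frac np}\,K^\circ+\frac{3\sqrt p}{s}\,B_2^n .
\]
Then
\[
  \sum_{y\in\Gamma\setminus S}|\widehat{f_s}(y)|^2
  \leq e^{-p}\norm{f_s}_2^2 .
\]
\end{theorem}

Theorem~\ref{thm_fourier} holds in any position of $K$. To see what it
gains, note that John's theorem and Parseval's identity place most of
the spectrum of $f$ in $C\beta\sqrt n\,K^\circ$. The theorem divides this
body by $\sqrt p$, at the price of a Euclidean error. The saving comes
from applying John's theorem to spaces of polynomials instead of linear
functionals. This idea is borrowed from Lata{\l}a and
Nayar~\cite{LatalaNayar}, who used the rank of Hadamard powers to gain
the same factor in the comparison of weak and strong moments.

The endpoint $k=n$ of our argument removes the logarithm from
Banaszczyk's bound. This recovers~\eqref{eq_flat}, with an unspecified
constant, independently of~\cite{WangXue}.

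\begin{corollary}[Wang--Xue~\cite{WangXue}]\label{cor_flat}
If $K$ is origin-symmetric, then $\mu\leq Cn/w$.
\end{corollary}

In terms of Lipschitz functions, our estimates read as follows.

\begin{corollary}\label{cor_tails}
Let $K$ be origin-symmetric and let $u:\T\to\R$ be $1$-Lipschitz with
mean zero. For all $0<\varepsilon\leq1$ and $t>0$,
\begin{align}
  m\left(|u|\geq\varepsilon\,\frac nw\right)
  &\leq2\exp\left(-\frac{c\,\varepsilon^4\,n}{\log^2(e/\varepsilon)}\right),
  \label{eq_tail1}\\
  m\left(|u|\geq t\,\frac{\sqrt n}{w}\right)
  &\leq2\exp\left(-c\,t^{4/3}\right).
  \label{eq_tail2}
\end{align}
\end{corollary}

We also obtain an isoperimetric inequality. For $A\subset\T$ and
$\delta>0$, let $A_\delta=\{x:\ d(x,A)<\delta\}$, and define the
anisotropic perimeter of a Borel set $A$ by
\[
  P_K(A)=\liminf_{\delta\to0^+}\frac{m(A_\delta)-m(A)}{\delta}.
\]

\begin{corollary}\label{cor_iso}
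Let $K$ be origin-symmetric and let $A\subset\T$ be a Borel set of
measure $e^{-k}$, where $1\leq k\leq n$. Then
\[
  P_K(A)\geq c\,w\,\frac{k}{R_n(k)}\,m(A).
\]
\end{corollary}

\paragraph{Optimality of the estimates.}
When $K$ is the cross-polytope and $\Lambda=\Z^n$, there are sets of
measure at least $e^{-k}$ at distance $c\sqrt{nk}/w$, for every
$1\leq k\leq n$. Hence Theorem~\ref{thm_main} is optimal, up to the
constant, when $k\simeq1$ and when $k\simeq n$. The same example shows
that for fixed small $\varepsilon$ the exponent in~\eqref{eq_tail1} has
the right order in $n$. The factor $\sqrt{n/p}$ in
Theorem~\ref{thm_fourier} is optimal as well, for $1\leq p\leq cn$.

For intermediate values of $k$ our upper and lower bounds differ. We
expect the lower bound to be the truth, but we have not been able to
prove it.

\begin{conjecture}\label{conj}
Under the assumptions of Theorem~\ref{thm_main},
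\[
  d(A,B)\leq C\,\frac{\sqrt{nk}}{w}.
\]
\end{conjecture}

The conjecture holds when $K$ is an ellipsoid, since the spectral gap
then gives $d(A,B)\lesssim k/w$. We also leave open whether
Theorem~\ref{thm_main} extends to the gauge of a non-symmetric body.
Symmetry is used in an essential way in Lemma~\ref{lem_factor}.

Section~\ref{sec_main} contains the proofs of
Theorems~\ref{thm_fourier} and~\ref{thm_main}, followed by the examples
and the applications. Theorem~\ref{thm_smallball} is derived in
Appendix~\ref{sec_app}.

\paragraph{Notation.}
The letters $C,c$ stand for positive universal constants, not
necessarily the same at each occurrence. The symbols $\lesssim$ and
$\simeq$ denote inequality and equality up to such constants. The
Euclidean norm is $|\cdot|$, the unit ball of $\ell_q^n$ is $B_q^n$, and
$\#F$ is the cardinality of a set $F$. Functions on $\T$ are identified
with $\Lambda$-periodic functions on $\R^n$, and $\norm{f}_q$ is the norm
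in $L^q(m)$.

\section{Concentration bound and applications}\label{sec_main}

We will use two standard facts about the Gaussian measure of translates.
If $L$ is an origin-symmetric convex body and $y\in\R^n$, then
\begin{equation}\label{eq_shift}
  e^{-|y|^2/2}\gamma(L)\leq\gamma(y+L)\leq\gamma(L).
\end{equation}
The first inequality holds because
$\gamma(y+L)=e^{-|y|^2/2}\int_L\cosh\ip xy\dd\gamma(x)$. The second is
Anderson's inequality.

\subsection{A factorization argument}

The proof of Theorem~\ref{thm_fourier} requires two lemmas. The first
says that a perturbation of the Gaussian measure can be realized by a
displacement which lies in the convex hull of the gradients of the
perturbation. Statements of this kind are known, see for
instance~\cite{Eldan,KMP}, and we include the short proof.

\begin{lemma}\label{lem_coupling}
Let $L$ be a compact convex set containing the origin, and let
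$W:\R^n\to\R$ be a smooth function with bounded Hessian such that
$\nabla W$ takes values in $L$. Let $\nu$ be the probability measure
proportional to $e^W\dd\gamma$. There are random vectors $G$ and $V$, not
necessarily independent, such that $G$ has law $\gamma$, $V\in L$ almost
surely, and $G+V$ has law $\nu$.
\end{lemma}

\begin{proof}
Let $(B_t)$ be a standard Brownian motion and let $X_0$ be an independent
vector with law $\nu$. The Langevin diffusion
\[
  \dd X_t=\left(\nabla W(X_t)-X_t\right)\dd t+\sqrt2\dd B_t
\]
has law $\nu$ at all times. Variation of constants gives
$X_t=e^{-t}X_0+G_t+V_t$, where
\[
  G_t=\sqrt2\int_0^te^{r-t}\dd B_r,
  \qquad
  V_t=\int_0^te^{r-t}\,\nabla W(X_r)\dd r .
\]
The vector $G_t$ is a centered Gaussian with covariance
$(1-e^{-2t})\Id$, and $V_t\in(1-e^{-t})L\subset L$. The pairs
$(G_t,V_t)$ thus form a tight family. Any limit point in law as
$t\to\infty$ has the required properties.
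\end{proof}

The second lemma factors the Fourier kernel through a Hilbert space.
Inner products in complex Hilbert spaces are linear in the first
variable.

\begin{lemma}\label{lem_factor}
Let $0<p\leq n$, and let $\beta,\tau>0$ satisfy
$\beta\tau=p^{3/2}/\sqrt n$. There are a complex Hilbert space $H$ and
maps $\varphi:\tau K\to H$ and $\psi:\beta K^\circ\to H$ such that, for
all $z\in\tau K$ and $v\in\beta K^\circ$,
\[
  e^{-i\ip zv}=\ip{\varphi(z)}{\psi(v)}_H,
  \qquad
  \norm{\varphi(z)}_H\leq e^{2p},
  \qquad
  \norm{\psi(v)}_H\leq1 .
\]
\end{lemma}

\begin{proof}
For $j\geq0$, let $\mathcal P_j$ be the space of real homogeneous
polynomials of degree $j$ on $\R^n$. Its dimension is
$N_j=\binom{n+j-1}{j}$. By John's theorem, $\mathcal P_j$ carries a
Euclidean norm $\norm{\cdot}_{(j)}$ such that
\[
  \norm{Q}_{(j)}\leq\sup_K|Q|\leq\sqrt{N_j}\,\norm{Q}_{(j)}.
\]
For $v\in K^\circ$, let $\psi_j(v)$ be the polynomial
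$\ip{\cdot}{v}^j$. As $K$ is symmetric, $|\psi_j(v)|\leq1$ on $K$, and so
$\norm{\psi_j(v)}_{(j)}\leq1$. For $z\in K$, evaluation at $z$ is a linear
functional of norm at most $\sqrt{N_j}$. It is therefore represented by a
vector $\sqrt{N_j}\,\varphi_j(z)$ with $\norm{\varphi_j(z)}_{(j)}\leq1$,
and we have
\[
  \ip zv^j=\sqrt{N_j}\,\ip{\varphi_j(z)}{\psi_j(v)}_{(j)},
  \qquad z\in K,\ v\in K^\circ .
\]

Set $\alpha_j=\sqrt{N_j}\,(\beta\tau)^j/j!$ and
$\alpha=\sum_{j\geq0}\alpha_j$. Let $\theta=p/(2n)\leq1/2$. Since
$\sum_jN_j\theta^j=(1-\theta)^{-n}\leq e^{2\theta n}=e^p$, we have
$\sqrt{N_j}\leq e^{p/2}\theta^{-j/2}$. Consequently,
\[
  \alpha\leq\exp\left(\frac p2+\frac{\beta\tau}{\sqrt\theta}\right)
  =\exp\left(\frac p2+\sqrt2\,p\right)\leq e^{2p}.
\]
Let $H$ be the Hilbert sum of the complexifications of the spaces
$\mathcal P_j$, and define
\[
  \varphi(z)=\left((-i)^j\sqrt{\alpha\alpha_j}\,
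  \varphi_j(z/\tau)\right)_{j\geq0},
  \qquad
  \psi(v)=\left(\sqrt{\alpha_j/\alpha}\,\psi_j(v/\beta)\right)_{j\geq0}.
\]
These vectors have norms at most $\alpha$ and $1$ respectively, and their
inner product is $\sum_j(-i)^j\ip zv^j/j!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fourier}]
It is enough to bound the sum over an arbitrary finite set
$F\subset\Gamma\setminus S$. After mollifying $\log f$, we may also assume
that $f$ is smooth. Then $\nabla\log f$ takes values in $\beta K^\circ$.

Each $y\in F$ can be strictly separated from $S$. We may thus choose
$z_y\in\R^n$ with
\[
  \ip y{z_y}>h_S(z_y)
  =3\beta\sqrt{\frac np}\,\norm{z_y}_K+\frac{3\sqrt p}{s}\,|z_y|=3p,
\]
the last equality being a normalization. It follows that
$z_y\in\tau K$, where $\tau=p^{3/2}/(\beta\sqrt n)$, and that
$|z_y|\leq s\sqrt p$. In particular,
\begin{equation}\label{eq_omega}
  \omega_y:=\ip y{z_y}-\frac{|z_y|^2}{2s^2}\geq\frac{5p}{2}.
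\end{equation}

Given complex numbers $(c_y)_{y\in F}$ with $\sum|c_y|^2=1$, consider the
function
\[
  I(x)=\sum_{y\in F}c_ye^{-i\ip xy}
  \int_{\R^n}f(x+sg)\,e^{-i\ip{z_y}{g}/s}\dd\gamma(g),
  \qquad x\in\T .
\]
We first compute its mean. Since
$\widehat{f_s}(y)=\widehat f(y)e^{-s^2|y|^2/2}$, Fubini's theorem gives
\begin{equation}\label{eq_mean}
  \int_\T I\dd m
  =\sum_{y\in F}c_y\widehat f(y)\,e^{-|sy-z_y/s|^2/2}
  =\sum_{y\in F}c_y\widehat{f_s}(y)\,e^{\omega_y}.
\end{equation}

Next, we bound $I$ pointwise. With $\varphi,\psi$ as in
Lemma~\ref{lem_factor}, set
\[
  U(x,g)=\sum_{y\in F}c_y\,e^{-i\ip xy}e^{-i\ip{z_y}g/s}\,\varphi(z_y)
  \in H .
\]
Fix $x$, and apply Lemma~\ref{lem_coupling} to $W(g)=\log f(x+sg)$ and
$L=s\beta K^\circ$. The probability measure
$f(x+sg)\dd\gamma(g)/f_s(x)$ is then the law of $G+sV$, where $G$ is a
standard Gaussian vector and $V\in\beta K^\circ$. Hence
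\[
  I(x)
  =f_s(x)\,\E\sum_{y\in F}c_y\,e^{-i\ip xy}e^{-i\ip{z_y}G/s}e^{-i\ip{z_y}V}
  =f_s(x)\,\E\ip{U(x,G)}{\psi(V)}_H .
\]
Since $\norm{\psi(V)}_H\leq1$, we obtain
\begin{equation}\label{eq_pointwise}
  |I(x)|\leq f_s(x)
  \left(\int_{\R^n}\norm{U(x,g)}_H^2\dd\gamma(g)\right)^{1/2}.
\end{equation}
The coupling, which depends on $x$, no longer appears in this inequality.

For every fixed $g$, the orthogonality of the characters of $\T$ yields
\[
  \int_\T\norm{U(x,g)}_H^2\dd m(x)
  =\sum_{y\in F}|c_y|^2\norm{\varphi(z_y)}_H^2\leq e^{4p}.
\]
By~\eqref{eq_pointwise} and the Cauchy-Schwarz inequality,
$\left|\int I\dd m\right|\leq e^{2p}\norm{f_s}_2$. Taking the supremum
over $(c_y)$ in~\eqref{eq_mean}, we find
\[
  \sum_{y\in F}|\widehat{f_s}(y)|^2e^{2\omega_y}
  \leq e^{4p}\norm{f_s}_2^2 .
\]
The theorem now follows from~\eqref{eq_omega}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

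Dilating $K$ multiplies $w$ and divides $d$ by the same factor, so we may
assume that $w=4$. Then
\begin{equation}\label{eq_sep}
  h_K(y)\geq4\pi>12
  \qquad\text{for all }y\in\Gamma\setminus\{0\}.
\end{equation}
For $0<\beta\leq1$, set
\[
  D(\beta)=\min\left\{n\beta^2+n^2\beta^4,\
  n\beta^{4/3}\log^{2/3}(e/\beta)\right\}.
\]
We start with a reverse H\"older inequality.

\begin{lemma}\label{lem_holder}
Assume that $w=4$ and $0<\beta\leq1$. If $f:\T\to(0,\infty)$ is smooth
and $\log f$ is $\beta$-Lipschitz, then
\[
  \rho:=\log\frac{\norm f_2^2}{\norm f_1^2}\leq CD(\beta).
\]
\end{lemma}

\begin{proof}
Let $p=n\beta^2\leq n$. The quantity $\rho$ does not depend on the
position of the pair $(K,\Lambda)$, and we will use two different
positions. In either of them, when $p\geq1$, Theorem~\ref{thm_fourier}
and the bound $|\widehat{f_s}(y)|\leq\norm f_1$ give
\begin{equation}\label{eq_count}
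  \norm{f_s}_2^2\leq2\,\#(\Gamma\cap S)\,\norm f_1^2,
  \qquad
  S=3K^\circ+\frac{3\sqrt p}{s}B_2^n,
\end{equation}
for every $s>0$.

\smallskip
\emph{John's position.}
Assume that $B_2^n\subset K\subset\sqrt n\,B_2^n$. Then
$|\nabla f|\leq\beta f$, so that
\begin{equation}\label{eq_parseval}
  \sum_{y\in\Gamma}|y|^2|\widehat f(y)|^2\leq\beta^2\norm f_2^2 .
\end{equation}
By~\eqref{eq_sep}, all non-zero frequencies satisfy $|y|\geq12/\sqrt n$.
Therefore
\[
  \norm f_2^2-\norm f_1^2
  =\sum_{y\neq0}|\widehat f(y)|^2\leq\frac{p}{144}\norm f_2^2 .
\]
If $p\leq1$, this gives $\rho\leq p\leq D(\beta)$ and we are done. From
now on we assume that $p\geq1$.

Take $s^2=np/9$ in~\eqref{eq_count}. Since $B_2^n\subset\sqrt n\,K^\circ$,
we have $S\subset12K^\circ$, and thus $\Gamma\cap S=\{0\}$. Moreover, by
Jensen's inequality and~\eqref{eq_parseval},
\[
  \norm{f_s}_2^2=\sum_{y\in\Gamma}e^{-s^2|y|^2}|\widehat f(y)|^2
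  \geq e^{-s^2\beta^2}\norm f_2^2=e^{-p^2/9}\norm f_2^2 .
\]
We conclude that $\rho\leq\log2+p^2/9\leq n^2\beta^4$.

\smallskip
\emph{The small-ball position.}
Assume now that $K$ is as in Theorem~\ref{thm_smallball}, so that
$a\lesssim n\log(e/\beta)$. Every $y\in\Gamma\cap S$ can be written as
$y_1+y_2$ with $y_1\in3K^\circ$ and $|y_2|\leq3\sqrt p/s$.
By~\eqref{eq_shift},
\[
  \gamma(y+4K^\circ)\geq\gamma(y_2+K^\circ)
  \geq\exp\left(-\frac{5p}{s^2}-2p\right).
\]
The sets $y+4K^\circ$, $y\in\Gamma$, are pairwise disjoint
by~\eqref{eq_sep}. Hence
\[
  \#(\Gamma\cap S)\leq\exp\left(\frac{5p}{s^2}+2p\right).
\]
The Lipschitz assumption gives $f(x+sg)\geq e^{-a\beta s}f(x)$ for all
$g\in aK$. Thus, pointwise on $\T$,
\[
  f_s\geq e^{-a\beta s}\gamma(aK)\,f\geq e^{-a\beta s-2p}f .
\]
Inserting the last two estimates in~\eqref{eq_count}, we get
\[
  \rho\leq\log2+6p+2a\beta s+\frac{5p}{s^2}.
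\]
The choice $s=(p/(a\beta))^{1/3}$ yields
\[
  \rho\leq7p+7p^{1/3}(a\beta)^{2/3}
  \lesssim n\beta^{4/3}\log^{2/3}(e/\beta).\qedhere
\]
\end{proof}

We pass to the Laplace transform by a dyadic iteration, as in the work of
Aida and Stroock~\cite{AidaStroock}. Let $u$ be a smooth $1$-Lipschitz
function with mean zero, and set
\[
  \Phi(\beta)=\log\int_\T e^{\beta u}\dd m .
\]
For $f=e^{\beta u}$, Lemma~\ref{lem_holder} states that
$\Phi(2\beta)-2\Phi(\beta)\leq CD(\beta)$. As $\Phi(0)=\Phi'(0)=0$, we
have for $0<\beta\leq1$
\[
  \Phi(\beta)
  =\sum_{j\geq1}2^{j-1}\left(\Phi(2^{1-j}\beta)-2\Phi(2^{-j}\beta)\right)
  \leq C\sum_{j\geq1}2^jD(2^{-j}\beta).
\]
Now $D(2^{-j}\beta)\leq2^{-4j/3}(1+j)^{2/3}D(\beta)$. Because the exponent
$4/3$ exceeds $1$, the series converges in spite of the logarithmic
factor coming from the $MM^*$ estimate. We obtain
\begin{equation}\label{eq_laplace}
  \int_\T e^{\beta u}\dd m\leq e^{CD(\beta)},
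  \qquad0<\beta\leq1 .
\end{equation}
By mollification, \eqref{eq_laplace} holds for every $1$-Lipschitz
function with mean zero.

For $1\leq k\leq n$, let
\[
  \beta_k=\frac{k}{R_n(k)}
  =\max\left\{\frac{k^{1/4}}{\sqrt n},\
  \frac{(k/n)^{3/4}}{\sqrt{\log(en/k)}}\right\}\leq1 .
\]
If the maximum is given by the first term, then
$n\beta_k^2+n^2\beta_k^4\leq2k$. If it is given by the second, then
$n\beta_k^{4/3}=k\log^{-2/3}(en/k)$ and
$\log(e/\beta_k)\lesssim\log(en/k)$. In both cases,
\begin{equation}\label{eq_betak}
  D(\beta_k)\lesssim k .
\end{equation}

Finally, let $A,B$ be Borel sets of positive measure and let
$u=d(\cdot,A)$. We apply~\eqref{eq_laplace} to $\pm(u-\int u\dd m)$ and
find
\[
  m(A)\,m(B)\,e^{\beta_kd(A,B)}
  \leq\int_\T e^{-\beta_ku}\dd m\int_\T e^{\beta_ku}\dd m\leq e^{Ck}.
\]
Equivalently,
\begin{equation}\label{eq_twosets}
  d(A,B)\leq\frac1{\beta_k}\left(Ck+\log\frac1{m(A)m(B)}\right).
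\end{equation}
When $m(A),m(B)\geq e^{-k}$, the right-hand side is at most
$(C+2)R_n(k)$. This proves Theorem~\ref{thm_main}.

\subsection{Optimality of the estimates}\label{sec_opt}

Both of our examples use the cross-polytope $K=B_1^n$, whose polar is the
cube $B_\infty^n$.

\paragraph{Distances between sets.}
Let $\Lambda=\Z^n$, so that $w=2$. Under $m$, the $1$-Lipschitz function
$u=d(\cdot,0)$ is a sum of $n$ independent variables, uniform on
$[0,1/2]$. Given $1\leq k\leq n$, divide the coordinates into
$\lfloor k\rfloor$ blocks, each of size at least $n/(2k)$. The centered
sum over one block is a symmetric log-concave variable with standard
deviation $\sigma\geq\sqrt{n/(96k)}$. Its density is bounded by
$1/\sigma$, so it exceeds $\sigma/10$ with probability at least
$2/5>1/e$. By independence and symmetry, the sets
\[
  A=\left\{u\leq\frac n4-c\sqrt{nk}\right\},
  \qquad
  B=\left\{u\geq\frac n4+c\sqrt{nk}\right\}
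\]
both have measure at least $e^{-k}$, while $d(A,B)\geq2c\sqrt{nk}$. This
matches Theorem~\ref{thm_main} for $k\simeq1$ and $k\simeq n$, and it
shows that the bound in Conjecture~\ref{conj} would be best possible.

\paragraph{The Fourier estimate.}
Let $\Lambda=2\pi\Z^n$, so that $\Gamma=\Z^n$, and take $s=1$. For
$1\leq p\leq n/2400$, consider
\[
  f(x)=\prod_{j=1}^n(1+b\cos x_j),
  \qquad
  b=\sqrt{\frac{600p}{n}}\leq\frac12 .
\]
The function $\log f$ is $\beta$-Lipschitz with $\beta=2b$, and
$\beta\sqrt{n/p}<50$. Choose a random frequency $y$ with probability
$|\widehat{f_1}(y)|^2/\norm{f_1}_2^2$. Its coordinates are independent,
and each is non-zero with probability $b^2/(2e+b^2)\geq b^2/6$. The number
of non-zero coordinates is thus binomial with mean at least $100p$. By
Chebyshev's inequality, it exceeds $36p$ with probability at least
$0.96$. On that event, the Euclidean distance from $y$ to
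$\frac12B_\infty^n$ is larger than $3\sqrt p$, and so
\[
  y\notin\frac{\beta}{100}\sqrt{\frac np}\,K^\circ+3\sqrt p\,B_2^n .
\]
The first summand of $S$ in Theorem~\ref{thm_fourier} can therefore be
reduced by at most a constant factor.

\subsection{Applications of the concentration estimate}

In the three proofs below we keep the normalization $w=4$ and the
notation of Section~\ref{sec_proof}.

\begin{proof}[Proof of Corollary~\ref{cor_flat}]
Take two points of $\T$ at distance $\mu$, and let $A,B$ be the closed
balls of radius $\mu/4$ around them. Then $d(A,B)\geq\mu/2$. The body
$\mu K$ projects onto $\T$ and can be covered by $9^n$ translates of
$(\mu/4)K$, whence $m(A)=m(B)\geq9^{-n}$. Since $\beta_n=1$,
inequality~\eqref{eq_twosets} with $k=n$ gives $\mu\lesssim n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_tails}]
By~\eqref{eq_laplace} and Markov's inequality, for $r>0$ and
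$0<\beta\leq1$,
\[
  m(|u|\geq r)\leq2\exp\left(CD(\beta)-\beta r\right).
\]
For~\eqref{eq_tail1}, let $r=\varepsilon n/4$ and
$\beta=c_0\varepsilon^3/\log^2(e/\varepsilon)$, where $0<c_0<1$. We have
$\beta\log^2(e/\beta)\lesssim c_0\log^2(e/c_0)\,\varepsilon^3$. If $c_0$
is a small enough universal constant, it follows that
$CD(\beta)\leq\beta r/2$, which gives~\eqref{eq_tail1}.

Inequality~\eqref{eq_tail2} is trivial for $t\leq1$. By
Corollary~\ref{cor_flat}, its left-hand side vanishes for $t>C\sqrt n$.
In the remaining range, let $r=t\sqrt n/4$ and
$\beta=c_0t^{1/3}/\sqrt n$. For small $c_0$ we have $\beta\leq1$ and
$D(\beta)\leq2c_0^2t^{4/3}$, while $\beta r=c_0t^{4/3}/4$. Decreasing
$c_0$ if necessary, we again have $CD(\beta)\leq\beta r/2$.
\end{proof}

To go from concentration to isoperimetry, we use the group structure of
$\T$ through Petridis's proof~\cite{Petridis} of Pl\"unnecke's inequality.

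\begin{proof}[Proof of Corollary~\ref{cor_iso}]
Fix $0<\delta\leq1$. Let $\kappa$ be the infimum of $m(X_\delta)/m(X)$
over all Borel sets $X\subset A$ of positive measure. Since
$1\leq\kappa\leq m(A_\delta)/m(A)$, it suffices to prove that
$\log\kappa\geq c\beta_k\delta$.

Given $\eta>0$, choose such a set $X$ with
$m(X_\delta)\leq(\kappa+\eta)m(X)$. We claim that for every finite set
$F\subset\T$,
\begin{equation}\label{eq_petridis}
  m(X_\delta+F)\leq\kappa\,m(X+F)+\eta\,(\#F)\,m(X).
\end{equation}
This is clear if $F$ is empty. Suppose that a point $z$ is added to $F$,
and let $X'=\{x\in X:\ x+z\in X+F\}$. Then $m(X+F)$ increases by exactly
$m(X)-m(X')$. As $X'_\delta+z\subset X_\delta+F$, the left-hand side
of~\eqref{eq_petridis} increases by at most
\[
  m(X_\delta)-m(X'_\delta)\leq(\kappa+\eta)m(X)-\kappa\,m(X').
\]
The claim follows by induction.

Write $X_0=X$ and $F_1=\{0\}$. For $j\geq2$, by compactness, the closed
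ball of radius $j\delta/2$ around $0$ is covered by finitely many open
balls of radius $\delta$ whose centers are at distance less than
$(j-1)\delta/2$ from $0$. Let $F_j$ be the set of these centers. The sets
$F_j$ do not depend on $X$, and for all $j\geq1$,
\[
  X_{j\delta/2}\subset X_\delta+F_j,
  \qquad
  X+F_j\subset X_{(j-1)\delta/2}.
\]
Iterating~\eqref{eq_petridis}, we obtain
\[
  m(X_{j\delta/2})\leq\kappa^j\Big(1+\eta\sum_{i\leq j}\#F_i\Big)m(X).
\]
The left-hand side equals $1$ as soon as $j\delta/2>\mu$, so only
finitely many values of $j$ matter. If $\eta$ was chosen small enough,
then
\begin{equation}\label{eq_growth}
  m(X_t)\leq\frac65\,\kappa^{1+2t/\delta}\,m(X)
  \qquad\text{for all }t>0 .
\end{equation}

Write $m(X)=e^{-l}$, so that $l\geq k\geq1$. Let $t=C_1l/\beta_k$, where
$C_1\geq1$ is a large universal constant. By~\eqref{eq_twosets}, the
complement of $X_t$ has measure less than $1/e$. Since $\delta\leq t$,
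inequality~\eqref{eq_growth} gives
\[
  \kappa^{3t/\delta}\geq\frac56\left(1-\frac1e\right)e^l\geq e^{l/3}.
\]
Thus $\log\kappa\geq\beta_k\delta/(9C_1)$, as required.
\end{proof}

We close with two further consequences, for an origin-symmetric body $K$
of arbitrary lattice width $w$ and for $1\leq k\leq n$. The first is a
threshold phenomenon for lattice coverings. For $0<\alpha<1$, let
$\mu_\alpha$ be the least $t$ such that $tK+\Lambda$ has density at least
$\alpha$. Equivalently, a uniformly random translate of $\mu_\alpha K$
contains a lattice point with probability $\alpha$. Applying
Theorem~\ref{thm_main} to a ball of $\T$ and to the complement of a larger
concentric ball, we get
\[
  \mu_{1-e^{-k}}-\mu_{e^{-k}}\leq C\,\frac{R_n(k)}{w}.
\]

The second is a transport-entropy inequality. Let $\nu$ be a probability
measure on $\T$ whose relative entropy with respect to $m$ is at most
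$k$. For every $1$-Lipschitz function $u$ with $\int u\dd m=0$, the Gibbs
variational principle gives
\[
  \beta\int_\T u\dd\nu\leq k+\log\int_\T e^{\beta u}\dd m .
\]
Combining this with~\eqref{eq_laplace}, \eqref{eq_betak} and Kantorovich
duality, we see that the Wasserstein distance associated with $d$
satisfies
\[
  W_1(\nu,m)\leq C\,\frac{R_n(k)}{w}.
\]

\appendix
\section{A small-ball version of the MM* estimate}\label{sec_app}

The argument in this appendix is standard, and is included for the
reader's convenience. We write $N(L,L')$ for the least number of
translates of $L'$ needed to cover $L$. We rely on the following two
results of Pisier, for which we refer to~\cite{Pisier} or
to~\cite[Chapters~6 and~8]{AGAbook}.

The first is the existence of regular $M$-positions. Every
origin-symmetric convex body in $\R^n$ has a linear image $K$ such that
\begin{equation}\label{eq_regular}
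  \max\left\{N(B_2^n,rK),\ N(B_2^n,rK^\circ)\right\}\leq e^{C_0n/r}
  \qquad\text{for all }r\geq1,
\end{equation}
where $C_0\geq1$ is a universal constant. The second, which builds on work
of Lewis and of Figiel and Tomczak-Jaegermann, is the $MM^*$ estimate in
terms of the Banach-Mazur distance to the ball. For every
origin-symmetric convex body $L$ there is $T\in GL_n$ such that
\begin{equation}\label{eq_pisier}
  J(TL)\leq C\log\left(1+d_{BM}(L,B_2^n)\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_smallball}]
We start from a position in which~\eqref{eq_regular} holds. Set
$r=C_0n/p\geq1$ and
\[
  L=(K\cap rB_2^n)+r^{-1}B_2^n .
\]
Then $r^{-1}B_2^n\subset L\subset2rB_2^n$, so that
$d_{BM}(L,B_2^n)\leq2r^2$. Furthermore,
\[
  L\subset K+r^{-1}B_2^n,
  \qquad
  L^\circ\subset(K\cap rB_2^n)^\circ\subset K^\circ+r^{-1}B_2^n .
\]
Together with~\eqref{eq_regular}, these inclusions give
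\begin{equation}\label{eq_cover}
  N(L,2K)\leq e^p,
  \qquad
  N(L^\circ,2K^\circ)\leq e^p .
\end{equation}
The bounds~\eqref{eq_cover} persist when one linear map is applied to
both $K$ and $L$. By~\eqref{eq_pisier}, we may therefore assume in
addition that
\[
  a_1=2\,\E\norm G_L
  \qquad\text{and}\qquad
  a_2=2\,\E h_L(G)
\]
satisfy $a_1a_2\leq4nJ(L)\lesssim n\log(en/p)$.

Markov's inequality gives $\gamma(a_1L)\geq1/2$ and
$\gamma(a_2L^\circ)\geq1/2$. From~\eqref{eq_cover} and the second
inequality in~\eqref{eq_shift}, we deduce that
\[
  \min\left\{\gamma(2a_1K),\ \gamma(2a_2K^\circ)\right\}
  \geq\frac12e^{-p}\geq e^{-2p}.
\]
The body $K/(2a_2)$ has the required properties, for any $a\geq4a_1a_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AidaStroock}
S.~Aida and D.~Stroock,
\emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev
inequalities},
Math. Res. Lett. \textbf{1} (1994), 75-86.

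\bibitem{AGAbook}
S.~Artstein-Avidan, A.~Giannopoulos, and V.~D.~Milman,
\emph{Asymptotic Geometric Analysis, Part I},
Mathematical Surveys and Monographs, Vol.~202,
American Mathematical Society, Providence, RI, 2015.

\bibitem{Banaszczyk}
W.~Banaszczyk,
\emph{Inequalities for convex bodies and polar reciprocal lattices in
$\R^n$ II: Application of $K$-convexity},
Discrete Comput. Geom. \textbf{16} (1996), 305-311.

\bibitem{BLPS}
W.~Banaszczyk, A.~E.~Litvak, A.~Pajor, and S.~J.~Szarek,
\emph{The flatness theorem for nonsymmetric convex bodies via the local
theory of Banach spaces},
Math. Oper. Res. \textbf{24} (1999), no.~3, 728-750.

\bibitem{Bizeul}
P.~Bizeul,
\emph{Optimal $MM^*$ bounds for convex bodies},
arXiv:2607.29458, 2026.

\bibitem{Eldan}
R.~Eldan,
\emph{Gaussian-width gradient complexity, reverse log-Sobolev
inequalities and nonlinear large deviations},
Geom. Funct. Anal. \textbf{28} (2018), 1548-1596.

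\bibitem{GromovMilman}
M.~Gromov and V.~D.~Milman,
\emph{A topological application of the isoperimetric inequality},
Amer. J. Math. \textbf{105} (1983), 843-854.

\bibitem{KL}
R.~Kannan and L.~Lov\'asz,
\emph{Covering minima and lattice-point-free convex bodies},
Ann. of Math. (2) \textbf{128} (1988), 577-602.

\bibitem{KMP}
K.~A.~Khudiakova, J.~Maas, and F.~Pedrotti,
\emph{$L^\infty$-optimal transport of anisotropic log-concave measures
and exponential convergence in Fisher's infinitesimal model},
arXiv:2402.04151, 2024.

\bibitem{LatalaNayar}
R.~Lata{\l}a and P.~Nayar,
\emph{Hadamard products and bounds on moments of random vectors},
Adv. Math. \textbf{375} (2020), Paper No.~107414.

\bibitem{LRR}
B.~Letwin, V.~Reis, and T.~Rothvoss,
\emph{Strongly log-concave measures and lattices},
arXiv:2610.29238, 2026.

\bibitem{MilmanTori}
E.~Milman,
\emph{Spectral and isoperimetric bounds on flat tori},
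arXiv:2608.13052, 2026.

\bibitem{PaourisPathak}
G.~Paouris and R.~Pathak,
\emph{Optimal mean width and metric entropy estimates for convex bodies},
arXiv:2607.29522, 2026.

\bibitem{Petridis}
G.~Petridis,
\emph{New proofs of Pl\"unnecke-type estimates for product sets in
groups},
Combinatorica \textbf{32} (2012), 721-733.

\bibitem{Pisier}
G.~Pisier,
\emph{The Volume of Convex Bodies and Banach Space Geometry},
Cambridge Tracts in Mathematics, Vol.~94,
Cambridge University Press, Cambridge, 1989.

\bibitem{ReisRothvoss}
V.~Reis and T.~Rothvoss,
\emph{The subspace flatness conjecture and faster integer programming},
arXiv:2303.14605v5, 2026.

\bibitem{WangXue}
J.~Wang and F.~Xue,
\emph{The flatness and subspace flatness conjectures},
arXiv:2612.28987, 2026.

\end{thebibliography}
\end{document}
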